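# Sharp Bounds for Distributed Variance Reduction with Error Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *distributed variance reduction*: $n$ machines hold independent unbiased estimates of a vector $\nabla\in\mathbb R^d$, each of variance at most $\sigma^2$. With probability $1-\delta$, they must all output the same estimate, of variance $\sigma^2/q$. Davies, Gurunathan, Moshrefi, Ashkboos and Alistarh showed that $O(d\log q+\log n)$ expected bits per machine suffice when $\delta=1/n$, whatever the norm of $\nabla$, and that $\Omega(d\log q)$ are needed.

We show that the additive $\log n$, which pays for error detection, is necessary even for constant $\delta$. We also determine the leading constant. As $n\to\infty$ and $\delta\to0$ with $1\le q=o(n)$, uniformly in $d$, the optimal expected number of bits sent and received per machine is
$$(1+o(1))\left(\frac d2\log(1+q)+\max\left\{\frac d2\log(1+q),\ \frac d{d+2}\log\frac n\delta\right\}\right).$$
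The lower bound allows arbitrary interaction and shared randomness. The upper bound uses the bits a machine forwards to detect that machine's own decoding errors.

## 1 Introduction

In data-parallel training, machines average their stochastic gradients and must all apply the same update. Davies et al. [5] observed that the communication this needs can be bounded using only the spread of the gradients. Their sender rounds its vector to a lattice point and transmits a short *color* of that point. The receiver looks for a point of that color near its own input.

Under a variance bound alone, some inputs lie far from the rest, and their owners may decode wrongly. For this reason $\Theta(d\log n)$ bits are needed in the worst case [5]. Adding error detection reduces the expected cost to $O(d\log q+\log n)$ [5, Theorem 4], against a lower bound of $\Omega(d\log q)$ [5, Theorem 8]. This leaves open whether error detection has an inherent price, and what it is.

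**Contributions.**

- We prove a lower bound of $\Omega(d\log(1+q)+\log(n/\delta))$, closing the gap in [5].
- We find the optimal cost up to a factor $1+o(1)$. Error detection needs $\frac d{d+2}\log\frac n\delta$ bits, fewer than the $\log\frac n\delta$ of a standard hash. It is asymptotically free until this quantity exceeds the quantization rate.
- We show that once it does exceed that rate, every algorithm on a star, the topology used for error detection in [5], loses a factor $2-o(1)$.

### 1.1 Problem Definitions and Discussion

An instance of VarianceReduction consists of $\nabla\in\mathbb R^d$ and independent inputs $x_1,\dots,x_n$ with $\mathbf E x_v=\nabla$ and $\mathbf E\|x_v-\nabla\|^2\le\sigma^2$. The machines know $\sigma$, so we scale it to $1$. We write $\xi_v=x_v-\nabla$.

**Success Probability.** An algorithm is a *$(q,\delta)$-algorithm* if there is a function $\mathrm{EST}$ of the inputs and the algorithm's randomness such that, on every instance,
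$$\mathbf E[\mathrm{EST}]=\nabla,\qquad \mathbf E\|\mathrm{EST}-\nabla\|^2\le 1/q,\qquad \Pr[\text{all machines output EST}]\ge1-\delta .$$

**Distributed Model.** Any two machines can exchange bits, and all share a random string $s$. The *transcript* of a machine is the sequence of bits it has sent or received. Its next action (send to a given machine, read from a given machine, or halt) is determined by $s$ and its transcript. The value of a sent bit, and the output, may also depend on its input. All machines halt, and every bit sent is read. As is usual in communication complexity, timing and addresses thus carry no free information. This convention matters here, since an address is itself $\log n$ bits long.

The *cost* of an algorithm is the expected number of bits a machine sends and receives, averaged over machines, on the worst instance. For identically distributed inputs, assigning roles at random gives every machine the average load.

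**Vector Norms.** Norms are Euclidean, and $\mathcal B_t(x)$ is the closed ball of radius $t$ about $x$. Logarithms are to base 2, and $t_+=\max\{t,0\}$.

### 1.2 Related Work

Suresh et al. [15] studied mean estimation for inputs of bounded norm. Following [5], bounds that exploit closeness of the inputs or side information were given by Mayekar, Suresh and Tyagi [12], Suresh et al. [14], and Vardhan and Mazumdar [16]. Statistical estimation under communication constraints is studied in, for example, [3, 10]. In these works one party produces the estimate, so the cost of agreement does not arise. For a common output, we know of no improvement on the expected-cost bounds of [5].

Liang and Vaidya [11] and Alon, Efremenko and Sudakov [1] study deterministic multiparty equality testing. In particular, [1] shows that a long cycle costs half as much as a tree. Our saving over stars has the same source: a link checks both of its endpoints. Our links must also deliver the vector being checked.

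We use several known tools: dithered lattice quantization [17], incremental hashing ([4] and the error detection of [5]), prime fingerprints [8], and expurgation [7]. Trading redundancy against undetected errors is classical in channel coding [6]. The product structure of transcripts used in the lower bound is standard [2, 9].

## 2 Our Results

Throughout, let
$$L=\log\frac n\delta,\qquad R=\frac d2\log(1+q),\qquad K=\frac d{d+2}L,\qquad B=R+\max\{R,K\}.$$
For $q\ge1$ we have $d\le B$ and $L\le 3B$.

**Theorem 1.** *Let $n$ be sufficiently large, $d\ge1$, $1\le q\le n/8$ and $0<\delta\le\frac12$. The optimal cost $C$ of a $(q,\delta)$-algorithm satisfies*
$$\Big(1-O\big(\delta+(\log n)^{-1/2}\big)\Big)B\ \le\ C\ \le\ \Big(1+O\big((\log n)^{-1/4}+(q/n)^{1/3}\big)\Big)B,$$
*with absolute implied constants.*

For example, take $\delta=1/n$. For fixed $d$ and $q$, the cost is asymptotic to $\frac{2d}{d+2}\log n$. For $q=n/\log n$, it is asymptotic to $d\log n$ if $d\ge2$, and to $\frac76\log n$ if $d=1$.

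Here is the intuition behind $K$. With $k$ redundant bits, points of the same color can be kept about $2^{k/d}$ apart. An input strays that far with probability about $2^{-2k/d}$, and then lands near a false point with probability about $2^{-k}$. Equating the product with $\delta/n$ gives $k=K$.

Theorem 1 follows from Theorems 2 and 3 below.

### 2.1 Upper Bounds

**Theorem 2.** *Under the assumptions of Theorem 1, there is a $(q,\delta)$-algorithm of cost*
$$B+O\big(B(\log n)^{-1/4}+(q/n)^{1/3}(d+L)\big).$$

Thus the constant is also sharp for $q=n/8$, provided $\delta\to0$ and $L=o(d\log n)$. This includes the regime $d\gg n$, $\delta=1/n$ emphasized in [5].

In the algorithm, a leader computes a lattice point, and machines relay it to one another in small groups. A machine that decodes wrongly forwards the colors of the wrong point, which exposes the error. There are two difficulties.

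**Challenge 1: Uneven Distances.** A machine whose successor needs few bits is checked only weakly. In high dimension we even this out by giving each machine several successors.

**Challenge 2: Runs of Errors.** To gain the factor $\frac d{d+2}$, we must exclude short errors altogether, including runs of different errors that finally cancel. In low dimension we do so by expurgating whole error patterns.

### 2.2 Lower Bounds

**Theorem 3.** *Let $n\ge2$, $d\ge1$, $q\ge1$ and $0<\delta\le\frac12$. Every $(q,\delta)$-algorithm has cost at least $(1-\delta)B-\Delta$, where*
$$\Delta=O\big(\delta d+d/\sqrt n+\sqrt d+\log(B+2)\big).$$
*If every bit is sent or received by one leader, determined by $s$, the cost is at least $2(1-\delta-\frac1n)(R+K)-\Delta$.*

The proof uses identically distributed inputs and does not use unbiasedness. It also allows EST to depend on $\nabla$, so it applies when error is measured only on the event of agreement. Letting $\delta\to0$ shows that an algorithm which never fails has unbounded expected cost.

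## 3 Quantization Method

Let $\Lambda$ be a lattice of cover radius $r$, and let $\kappa=\mathrm{Vol}(\mathcal B_r)/\det\Lambda$ be its covering density. We use two lattices.

- The *cubic lattice* $(2r/\sqrt d)\mathbb Z^d$ has $\kappa\le(\pi e/2)^{d/2}\le(5/2)^d$.
- Rogers [13] proved that in every dimension some lattice has $\kappa\le O(d\log^{O(1)}(d+1))$, hence $\kappa=O(d^2)$. We call a uniformly random rotation of it a *Rogers lattice*.

A *dithered* lattice is $\Gamma=\Lambda+\theta$, with $\theta$ uniform in a fundamental cell.

**Lemma 4.** *Fix $x\in\mathbb R^d$, and let $z$ be the closest point of $\Gamma$ to $x$.*

1. *The law of $z-x$ does not depend on $x$, has mean zero, and is supported in $\mathcal B_r(0)$. For a Rogers lattice and a unit vector $u$, $\mathbf E|\langle u,z-x\rangle|\le r/\sqrt d$.*
2. *For all $t>0$, $\mathbf E|\Gamma\cap\mathcal B_t(x)|=\kappa(t/r)^d$, and always $|\Gamma\cap\mathcal B_t(x)|\le\kappa(1+t/r)^d$.*

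*Proof.* The vector $z-x$ is uniform in the Voronoi cell of the origin, which is symmetric and lies in $\mathcal B_r(0)$. After a random rotation, $\mathbf E\langle u,z-x\rangle^2\le r^2/d$. The expected number of points in a set is its volume divided by $\det\Lambda$. Finally, the Voronoi cells of the points in $\mathcal B_t(x)$ lie in $\mathcal B_{t+r}(x)$. ∎

A *random coloring* gives each point of $\Gamma$ an independent infinite string of uniform bits, taken from $s$. The following variant of the error detection in [5] conveys $z\in\Gamma$ to a receiver with input $x$.

**Algorithm 1: Send.** Take a fresh random coloring. In round $t=1,2,\dots$:

1. The sender extends the transmitted prefix of the color of $z$ to length $\lceil\log\kappa+d(t+1)+t+L+3\rceil$.
2. If some point of $\Gamma\cap\mathcal B_{2^tr}(x)$ matches the prefix, the receiver takes the closest such point $\hat z$ to $x$ and replies "stop". Otherwise it replies "continue".

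**Lemma 5.** *Fix $\Gamma$ of either type, $z$ and $x$. Then $\Pr[\hat z\ne z]\le\delta/(8n)$. Moreover, always $\|\hat z-x\|\le\|z-x\|$, and Send uses $O(L+d\log(2+\|z-x\|/r))$ bits.*

*Proof.* Round $t$ examines at most $\kappa2^{d(t+1)}$ points, so a false one matches with probability at most $2^{-t-L-3}$. Sum over $t$. The other claims hold because $z$ always matches. ∎

## 4 Variance Reduction Algorithm

Set
$$h=\lceil(\log n)^{1/4}\rceil,\qquad m=h^2,\qquad \gamma=(q/n)^{1/3}\le\tfrac12,\qquad r^2=(1-2\gamma^2)/q .$$
Then $B=\Omega(h^4)$ and $\frac1{2q}\le r^2\le1$. Let $\Gamma$ be a dithered lattice of cover radius $r$: a Rogers lattice if $d\ge h$, and cubic otherwise.

Fix a leader and a set $S$ of $\lceil\gamma n\rceil$ other machines. Call $m$ members $u_1,\dots,u_m$ of $S$ *references*. Divide all machines except the leader and the references into *groups* of size $m$, with fewer than $m$ left over.

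**Algorithm 2: VarianceReduction.**

1. Each $u\in S$ rounds $x_u$ to the closest point $\tilde x_u$ of its own independent dithered cubic lattice of cover radius 1. It uses Send to convey this point to the leader, who obtains $\hat x_u$.
2. The leader computes the average $\hat\mu$ of the $\hat x_u$ and rounds it to the closest point $z\in\Gamma$.
3. Each group runs a *relay* (Section 5), in which every member obtains a point of $\Gamma$ and any participant may raise an *alarm*. Two further bits per member inform the leader and the group of any alarm.
4. The leader uses Send to convey $z$ to all ungrouped machines and to all members of groups with an alarm. Every machine outputs the last point of $\Gamma$ it obtained.

Let $\tilde\mu$ be the average of the $\tilde x_u$, and let EST be the closest point of $\Gamma$ to $\tilde\mu$. If no Send in Step 1 fails, then $z=\mathrm{EST}$.

**Lemma 6.** *EST is unbiased and has variance at most $1/q$. Also $\mathbf E\|\hat\mu-\nabla\|^2=O(\gamma^2r^2)$, and $\mathbf E\|x_v-z\|^2$ and $\mathbf E\|\hat x_u-z\|^2$ are $O(1)$ for all $v$ and all $u\in S$.*

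*Proof.* The $\tilde x_u$ are independent and unbiased, with variance at most 2. So $\tilde\mu$ has variance at most $2/(\gamma n)=2\gamma^2/q$, and rounding adds at most $r^2$.

By Lemma 5,
$$\mathbf E\|\hat x_u-\tilde x_u\|^2\le\frac{\delta}{8n}\cdot4\,\mathbf E\|\tilde x_u-x_{\rm leader}\|^2\le\frac1n .$$
By convexity, $\mathbf E\|\hat\mu-\tilde\mu\|^2\le1/n\le\gamma^2/q$. The remaining claims follow from the triangle inequality. ∎

**Lemma 7.** *There is a relay with the following properties for each group.*

- **(a)** *With probability at most $\delta/(2n)$, Step 1 succeeds, there is no alarm, and some member obtains a point other than $z$.*
- **(b)** *An alarm has probability $O(h^{-2})$.*
- **(c)** *The expected total number of bits transmitted is at most $m\,(B/2+O(B/h+\gamma d))$.*

*Proof of Theorem 2, given Lemma 7.* There are at most $2n$ calls to Send and at most $n$ groups. All machines therefore output EST except with probability $\delta/4+\delta/2$.

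The cost is $2/n$ times the expected total number of bits transmitted. Step 1 contributes $O(\gamma(d+L))$, and Step 3 contributes $B+O(B/h+\gamma d)$.

A Send to $v$ in Step 4 uses $O(B(1+\|z-x_v\|))$ bits, a quantity with second moment $O(B^2)$. By (b) and the Cauchy–Schwarz inequality, alarms contribute $O(B/h)$. Ungrouped machines contribute $O(mB/n)=O(B/h)$. ∎

## 5 Error Detection by Relaying

We now prove Lemma 7. Number the members of a group $1,\dots,m$, and let $z_i$ be the point obtained by member $i$. Indices $j\le0$ and $j=m+1$ refer to the leader, with $z_j=z$. A member that raises an alarm continues with an arbitrary $z_i\in\Gamma$.

### 5.1 High Dimension: A Sliding Window

Suppose $d\ge h$. Set
$$c=\lceil B/2\rceil,\qquad a=(L-c)_++3h\log h,\qquad w=\lceil B/h^2\rceil,$$
and define radii $\rho_t$ by $\kappa(\rho_t/r)^d=2^{thw-a}$. We have $L-K\le6B/h$ and $R+(K-B/2)_+\le B/2$. Hence
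$$R+a+\log\kappa+hw\le B/2+O(B/h).\tag{1}$$
Each ordered pair of indices $(j,i)$ has an independent random coloring $\chi_{j,i}$.

**Algorithm 3: WindowRelay.**

1. Members $i=1,\dots,m$ decode in turn. In round $t=1,\dots,h^2$, each $j\in\{i-h,\dots,i-1\}$ sends $i$ the next $w$ bits of $\chi_{j,i}(z_j)$. If a point of $\Gamma\cap\mathcal B_{\rho_t}(x_i)$ matches everything received, $i$ takes such a point as $z_i$ and stops. It tells each sender, with one bit per round, whether to continue. If all rounds fail, it raises an alarm.
2. A member $j$ that has sent $c_j$ color bits tells the leader the number $(c-c_j)_+$, and sends that many bits of $\chi_{j,m+1}(z_j)$. The leader raises an alarm if these do not match $z$.

*Proof of Lemma 7 for $d\ge h$.* Let $W_i$ be the following event: for some $t\le h^2$, a point $y\ne z$ of $\Gamma\cap\mathcal B_{\rho_t}(x_i)$ agrees with $z$ on the first $tw$ bits of all $h$ colorings $\chi_{j,i}$. Since $\Gamma$ is independent of $x_i$, Lemma 4 gives $\Pr[W_i]\le h^22^{-a}$.

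*(a)* Suppose there is no alarm, and let $i\le j$ be the first and last members with a wrong point. All senders of $i$ hold $z$, so $W_i$ occurs.

All recipients of $j$ hold $z$ and found it consistent with what $j$ sent. Thus $z_j$ and $z$ agree on prefixes of the colorings $\chi_{j,\cdot}$ of total length at least $c$. These colorings are independent of $(W_i,z,z_j)$, and there are at most $h^{2h}$ possible tuples of prefix lengths. Summing over $i$ and $j$, the probability is at most
$$m^2\cdot h^22^{-a}\cdot h^{2h}2^{-c}\le h^{6-h}2^{-L}\le\frac\delta{2n}.$$

*(b)* For large $n$,
$$d\log(\rho_{h^2}/r)\ge hB-O(B)\ge\frac h2\,d\log(1+q),$$
so $\rho_{h^2}\ge2^{h/2-1}\ge h^2$. Call the relay *clean* if no $W_i$ occurs and every $x_i$ is within $\rho_{h^2}$ of $z$. By Lemma 6 and Markov's inequality, it is clean with probability $1-O(h^{-2})$. In a clean relay, induction on $i$ shows that every member obtains $z$, and there is no alarm.

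*(c)* The relay always uses $O(hB)$ bits per member, so unclean relays contribute $O(B/h)$ per member. In a clean relay, the number $\ell_i$ of color bits received by $i$ satisfies
$$\ell_i\le\frac d2\log\frac{\max\{\|x_i-z\|^2,r^2\}}{r^2}+a+\log\kappa+hw .$$
Write $x_i-z=\xi_i-\zeta-b$, where $\zeta=z-\hat\mu$ and $b=\hat\mu-\nabla$. Expanding the square gives
$$\max\{\|x_i-z\|^2,r^2\}\le r^2+\|\xi_i\|^2+2|\langle\xi_i,\zeta\rangle|+2\|b\|(\|\xi_i\|+r)+\|b\|^2\le(r^2+\|\xi_i\|^2)(1+Y_i),$$
where, reading $0/0$ as $0$,
$$Y_i=\frac{|\langle\xi_i,\zeta\rangle|}{r\|\xi_i\|}+\frac{3\|b\|}r+\frac{\|b\|^2}{r^2}.$$
The vector $\zeta$ is independent of the inputs, so Lemmas 4 and 6 give $\mathbf EY_i=O(d^{-1/2}+\gamma)$.

Let $G_i=\log\frac{r^2+\|\xi_i\|^2}{r^2+1}$. Since $\frac d2\log(1+r^{-2})\le R+O(\gamma d)$, inequality (1) yields
$$\ell_i\le\beta+\tfrac d2G_i+dY_i$$
for a constant $\beta\ge c$ with $\beta=B/2+O(B/h+\gamma d)$.

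The $G_i$ are independent and satisfy $\mathbf E2^{G_i}\le1$. Hence, for any index set $I$,
$$\mathbf E\Big(\sum_{i\in I}G_i\Big)_+\le\mathbf E\,2^{\sum_{i\in I}G_i}\le1 .$$
Let $I$ be the set of at most $h$ members to which member $j$ sends. The number of color bits $j$ sends is
$$\max\Big\{c,\ \frac1h\sum_{i\in I}\ell_i\Big\}\le\beta+\frac d{2h}\Big(\sum_{i\in I}G_i\Big)_++\frac dh\sum_{i\in I}Y_i .$$
The right side has expectation $B/2+O(B/h+\gamma d)$, because $d\le B$ and $\sqrt B=O(B/h)$.

The leader sends at most $\sum_{i\le h}\ell_i$ color bits, which is $O(hB)=O(mB/h)$ in expectation. The replies add a fraction $1/w=O(h^{-2})$ of the color bits. The lengths in Step 2 add $O(\log B)$ bits per member. ∎

### 5.2 Low Dimension: An Expurgated Ring

Suppose $d<h$, so that $\Gamma=\Lambda+\theta$ is cubic. Set
$$A^*=32n/\delta,\qquad D=(A^*)^{1/(d+2)},\qquad N=(1+\log D)(30m/r)^d,$$
$$\varepsilon=\min\left\{\frac1{(m+1)^2N},\ \frac1{2(m+1)\sqrt{ND^d}}\right\}.$$
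These choices ensure that
$$\sum_{k\ge1}(m+1)^{k+1}N^k\varepsilon^{k+1}\le2(m+1)^2N\varepsilon^2\le\tfrac12D^{-d},\tag{2}$$
$$\log(1/\varepsilon)\le\max\{R,(R+K)/2\}+O(d\log h+\log L)=B/2+O(B/h).\tag{3}$$

Give $y\in\Lambda$ the *weight* $\omega(y)=\max\{1,\|y\|/(3m)\}$. By Lemma 4, a ball of radius $t\ge r$ contains at most $(5t/r)^d$ lattice points. In particular, a ball of radius $m$ contains at most $N$. Summing over the set $\{\omega\le2\}$ and the shells $\{2^j<\omega\le2^{j+1}\}$ gives
$$\sum_{y\in\Lambda:\ \omega(y)\le D}\omega(y)^{-d}\le N.\tag{4}$$

**Fingerprints.** Lattice vectors of norm at most $6mA^*$ have integer coordinates of absolute value less than $Q/2$, for some integer $Q=2^{O(L)}$. Choose a prime $p$ uniformly among the first $\lceil d\log Q/\varepsilon\rceil$ primes. For $y\in\Lambda$ with integer coordinates $k_1,\dots,k_d$, put
$$f(y)=\sum_jk_jQ^{j-1}\bmod p .$$
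This map is additive. If $0<\|y\|\le6mA^*$, the sum is a nonzero integer with at most $d\log Q$ prime factors, so $\Pr[f(y)=0]\le\varepsilon$. A fingerprint takes $\log(1/\varepsilon)+O(\log L)$ bits. Take independent copies $f_1,\dots,f_{m+1}$.

A *pattern* is a nonzero sequence $(e_1,\dots,e_m)\in\Lambda^m$, extended by $e_0=e_{m+1}=0$. It is *undetected* if $f_i(e_i-e_{i-1})=0$ for all $1\le i\le m+1$. It is *light* if $\prod_i\omega(e_i)\le D$.

**Lemma 8.** *With probability at least $\frac12$, no light pattern is undetected.*

*Proof.* A pattern has $k+1\ge2$ positions at which $e_i\ne e_{i-1}$. It is determined by these positions and by its values $y_1,\dots,y_k$ at the first $k$ of them. If all its entries have norm at most $3mA^*$, it is undetected with probability at most $\varepsilon^{k+1}$.

A light pattern satisfies this norm bound and has $\prod_j\omega(y_j)\le D$. By (4), the number of such tuples is at most
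$$\sum_{y_1,\dots,y_k:\ \omega(y_j)\le D}\Big(\frac D{\prod_j\omega(y_j)}\Big)^d\le D^dN^k .$$
There are at most $(m+1)^{k+1}$ choices of positions. Now apply (2). ∎

We draw the fingerprints *conditioned* on the event of Lemma 8. This at most doubles any probability, and leaves them independent of the inputs and of Steps 1 and 2 of Algorithm 2.

**Algorithm 4: RingRelay.**

1. The leader raises an alarm if $\|\hat x_{u_i}-z\|>m$ for some reference $u_i$.
2. For $i=1,\dots,m$, machine $i-1$ sends $f_i(z_{i-1}-\theta)$ to $i$. If exactly one $y\in\Gamma\cap\mathcal B_m(x_i)$ has this value of $f_i(y-\theta)$, then $z_i=y$. Otherwise $i$ raises an alarm.
3. Member $m$ sends $f_{m+1}(z_m-\theta)$ to the leader, who raises an alarm unless it equals $f_{m+1}(z-\theta)$.

*Proof of Lemma 7 for $d<h$.* Part (c) follows from (3).

For (b), Lemma 6 shows that with probability $1-O(1/m)$, all $x_i$ and $\hat x_{u_i}$ are within distance $m$ of $z$. An alarm then requires $f_i(y-z)=0$ for some $i$ and some $y\ne z$ in $\Gamma\cap\mathcal B_m(x_i)$. This has probability at most $2mN\varepsilon\le2/m$.

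For (a), define
$$A_i=1+\frac{\|x_i-x_{u_i}\|}{3m},\qquad A=\prod_{i=1}^mA_i .$$
The $A_i$ are independent, because the references belong to no group. Hence $\mathbf EA^2\le(1+\frac{\sqrt2}{3m})^{2m}<3$.

Suppose that Step 1 of Algorithm 2 succeeds and that the leader's check on the references passes. Then every $y\in\mathcal B_m(x_i)$ satisfies
$$\|y-z\|\le m+\|x_i-x_{u_i}\|+1+m\le3mA_i.\tag{5}$$
If there is no alarm and some member is wrong, then $e_i=z_i-z$ is an undetected pattern. It is not light, and (5) gives $\prod_i\omega(e_i)\le A$. Therefore $A>D$.

Now fix everything except the fingerprints, with $D<A\le A^*$. Each $e_i$ has at most $N$ possible values, all of norm at most $3mA^*$ by (5). Describe patterns by their changes, as in Lemma 8. By (2) and the factor 2 for conditioning, one of these patterns is undetected with probability at most $D^{-d}$. The probability in (a) is thus at most
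$$\Pr[A>D]\,D^{-d}+\Pr[A>A^*]\le\frac3{D^{d+2}}+\frac3{A^*}=\frac6{A^*}\le\frac\delta{2n}.\qquad∎$$

## 6 Lower Bounds

We first show that, for agreement to be likely, a typical transcript can account for only about a $2^{-K}$ fraction of a machine's possible inputs. We then show that the same transcript must carry $R$ further bits about $\nabla$.

Fix $s$. An input $x$ of machine $v$ is *consistent* with a complete transcript $\tau$ if $v$, holding $x$ and receiving the bits recorded in $\tau$, sends the bits recorded in $\tau$. Write $\mathrm{out}_v(x,\tau)$ for its output and $\mathrm{in}(\tau)$ for the number of received bits. We use three facts.

- **(F1)** The complete transcripts of $v$ are prefix-free, so $\sum_\tau2^{-|\tau|}\le1$.
- **(F2)** Two complete transcripts consistent with the same $x$ first differ at a received bit. So $\sum_\tau2^{-\mathrm{in}(\tau)}\le1$, summing over those consistent with $x$.
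- **(F3)** If a tuple $(\tau_1,\dots,\tau_n)$ of transcripts occurs on some input, then it occurs exactly when each $x_v$ is consistent with $\tau_v$.

**The hard distribution.** Set
$$H=B+2,\qquad M=H^2(n/\delta)^{1/(d+2)},\qquad \eta=\frac1{8HM^2},\qquad \lambda=\frac{1-1/H}d .$$
Draw $\nabla$ uniformly from $\mathcal B_M=\mathcal B_M(0)$. Independently for each machine, draw $g_v\sim\mathcal N(0,\lambda I)$ and $U_v$ uniform in $\mathcal B_M$, and set
$$x_v=\begin{cases}\nabla+g_v&\text{with probability }1-2\eta,\\ U_v&\text{with probability }\eta,\\ 2\nabla-U_v&\text{with probability }\eta.\end{cases}$$
In the first case we call $v$ *regular*. Given $\nabla$, the inputs are i.i.d. with mean $\nabla$ and variance at most $1-1/H+2\eta\cdot4M^2=1$. So each $\nabla$ gives a valid instance, and it suffices to bound the cost averaged over $\nabla$.

For each $s$, $v$ and $\tau$, define
$$X_v(\tau)=\{x\in\mathcal B_M:\ x\text{ is consistent with }\tau,\ \|\mathrm{out}_v(x,\tau)-x\|\le H^2\},\qquad \alpha_v(\tau)=\frac{\mathrm{Vol}(X_v(\tau))}{\mathrm{Vol}(\mathcal B_M)} .$$
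From now on, $v$ is an independent uniformly random machine, with transcript $\tau_v$. Let $\mathcal G$ be the event that all machines output EST, $v$ is regular, $x_v\in X_v(\tau_v)$, and
$$\alpha_v(\tau_v)\le17H^72^{-K}.\tag{6}$$

**Lemma 9.** $\Pr[\mathcal G]\ge1-\delta-O(1/H)$.

*Proof.* Condition on $s$, $\nabla$ and all the transcripts. By (F3) the inputs remain independent, and therefore so do the outputs. Let $\epsilon_u$ be one minus the largest conditional probability of a single output of machine $u$, and let $\Sigma=\sum_u\epsilon_u$.

Fix also the output of a machine $u_0$ with the least $\epsilon_u$. This shows that the conditional probability of agreement is at most
$$\prod_{u\ne u_0}(1-\epsilon_u)\le\exp(-\Sigma/2).$$
Put $t=2\delta H$. Disagreement has probability at most $\delta$, so $\Pr[\Sigma>t]\,(1-e^{-t/2})\le\delta$. It follows that
$$\Pr[\Sigma>t\text{ and all agree}]\le\frac\delta{e^{t/2}-1}\le\frac1H .$$
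When $\Sigma\le t$, at most $n/H$ machines have $\epsilon_u>Ht/n$. So with probability at least $1-\delta-2/H$, all machines output EST and $\epsilon_v\le2\delta H^2/n$.

We next relate $\epsilon_v$ to volume. The conditional law of $x_v$ is its law given $\nabla$, restricted to consistent inputs and renormalized. On those inputs it is therefore at least $\eta$ times the uniform law on $\mathcal B_M$. The inputs in $X_v(\tau_v)$ with any one output lie in a ball of radius $H^2$, whose relative volume is $(H^2/M)^d=2^{-K}$. Hence
$$\epsilon_v\ge\eta\,\big(\alpha_v(\tau_v)-2^{-K}\big).$$
If $\epsilon_v\le2\delta H^2/n$, this gives
$$\alpha_v(\tau_v)\le2^{-K}+16H^3M^2\delta/n=(1+16H^7)2^{-K},$$
which implies (6).

Three exceptional events remain. Machine $v$ is irregular with probability $2\eta$. It is regular with $x_v\notin\mathcal B_M$ with probability at most $d\,\mathbf E\|g_v\|/M\le1/H$. Finally, $\Pr[\|\mathrm{EST}-x_v\|>H^2]\le4/H^4$. ∎

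A machine can combine its input and output into a better estimate of $\nabla$, namely
$$\widehat\nabla_v(x,\tau)=\frac{x+q\cdot\mathrm{out}_v(x,\tau)}{1+q}.$$
Let $\varphi$ and $\psi$ be the densities of $\mathcal N(0,\lambda I)$ and $\mathcal N(0,\frac\lambda{1+q}I)$, and define
$$Z=\frac{\psi(\nabla-\widehat\nabla_v(x_v,\tau_v))}{\varphi(x_v-\nabla)} .$$

**Lemma 10.** *Let $\mathcal E\subseteq\mathcal G$ be an event of probability $1-\pi$. Then*
$$\mathbf E[\mathbf 1_{\mathcal E}\log Z]\ge(1-\pi)R-O(\pi d+d/\sqrt n+\sqrt d).$$

*Proof.* On $\mathcal E$ we have
$$\log Z=R+\frac{\log e}{2\lambda}\left(\|g_v\|^2-\frac{\|\xi_v+q(\mathrm{EST}-\nabla)\|^2}{1+q}\right).$$
Since $\|g_v\|^2$ has mean $1-1/H$ and variance at most $2/d$,
$$\mathbf E[\mathbf 1_{\mathcal E}\|g_v\|^2]\ge(1-\pi)(1-1/H)-\sqrt{2/d}.$$
Since $v$ is uniform, the Cauchy–Schwarz inequality gives
$$\mathbf E\langle\xi_v,\mathrm{EST}-\nabla\rangle=\mathbf E\Big\langle\frac1n\sum_u\xi_u,\ \mathrm{EST}-\nabla\Big\rangle\le\frac1{\sqrt{nq}} .$$
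Therefore
$$\mathbf E\|\xi_v+q(\mathrm{EST}-\nabla)\|^2\le1+q+2\sqrt{q/n}\le(1+q)(1+n^{-1/2}).$$
The claim follows, using $1/\lambda\le2d$ and $d\le H$. ∎

**Lemma 11.**
$$\mathbf E\left[\mathbf 1_{\mathcal G}\,\frac{2^{-|\tau_v|}Z}{\alpha_v(\tau_v)}\right]\le1\qquad\text{and}\qquad\mathbf E\left[\mathbf 1_{\mathcal G}\,2^{-\mathrm{in}(\tau_v)}Z\right]\le1 .$$

*Proof.* Fix $s$ and $v$. On the event that $v$ is regular, $(\nabla,x_v)$ has density at most $\varphi(x-\nabla)/\mathrm{Vol}(\mathcal B_M)$. On $\mathcal G$, transcripts with $\alpha_v(\tau)=0$ have probability zero, and we omit them.

Bound the term for the actual transcript by the sum over all $\tau$ with $x_v\in X_v(\tau)$. The factors $\varphi$ cancel, so the first expectation is at most
$$\sum_\tau\frac{2^{-|\tau|}}{\alpha_v(\tau)\,\mathrm{Vol}(\mathcal B_M)}\int_{X_v(\tau)}\int_{\mathbb R^d}\psi\big(y-\widehat\nabla_v(x,\tau)\big)\,dy\,dx=\sum_\tau2^{-|\tau|}.$$
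This is at most 1 by (F1). In the same way, the second expectation is at most
$$\frac1{\mathrm{Vol}(\mathcal B_M)}\int_{\mathcal B_M}\ \sum_{\tau:\,x\in X_v(\tau)}2^{-\mathrm{in}(\tau)}\,dx,$$
which is at most 1 by (F2). ∎

*Proof of Theorem 3.* Apply the inequality $\log t\le t$ to the two quantities in Lemma 11, and use (6). For any $\mathcal E\subseteq\mathcal G$ we obtain
$$\mathbf E[\mathbf 1_{\mathcal E}|\tau_v|]\ge\mathbf E[\mathbf 1_{\mathcal E}\log Z]+\Pr[\mathcal E]\,K-O(\log H),$$
$$\mathbf E[\mathbf 1_{\mathcal E}\,\mathrm{in}(\tau_v)]\ge\mathbf E[\mathbf 1_{\mathcal E}\log Z]-1 .$$
Take $\mathcal E=\mathcal G$. Since $R+K\le H$, Lemmas 9 and 10 give
$$\mathbf E|\tau_v|\ge(1-\delta)(R+K)-\Delta/2,\qquad\mathbf E\,\mathrm{in}(\tau_v)\ge(1-\delta)R-\Delta/2,$$
for a suitable constant in $\Delta$. Every bit has one sender and one receiver, so $\mathbf E|\tau_v|=2\,\mathbf E\,\mathrm{in}(\tau_v)$. As $B=\max\{R+K,2R\}$, the first claim follows.

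On a star, every bit appears in the transcripts of the leader and of one other machine. The cost is then at least $2\,\mathbf E[\mathbf 1_{\{v\ne\text{leader}\}}|\tau_v|]$. Taking $\mathcal E=\mathcal G\cap\{v\ne\text{leader}\}$ lowers the probability by at most $1/n$ and proves the second claim. ∎

## 7 Conclusions

The expected-cost bound of Davies et al. is optimal in both of its terms, so only its constant can be improved. Theorem 1 identifies the best constant. Reaching it in general requires leaving the star topology, so that the same bits serve both to deliver the estimate and to verify it.

Our algorithms are information-theoretic. They use shared randomness freely, we make no claim of computational efficiency, and their lower-order terms decay slowly in $n$. We leave open the optimal constant with private randomness only, and the constant when $q=\Theta(n)$ and $\log(n/\delta)=\Omega(d\log n)$.
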